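# A short proof, and the exact scope, of Csendes' convergence theorem for subinterval selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval branch-and-bound method may select the box $Y$ that maximizes $(f_k-\underline F(Y))/(\overline F(Y)-\underline F(Y))$, where $F$ is a zero convergent inclusion function and $f_k$ estimates the global minimum $f^*$. Csendes' theorem states that such a method converges if and only if $f_k\to f^*$ and only finitely many $f_k$ lie below $f^*$. We give a short proof that this is exactly the condition under which a prescribed sequence guarantees convergence for all problems with a stationary global minimizer and for all choices of the usual accelerating devices. Necessity follows from one example, in which $F$ is the exact range and the list holds two intervals. The quantification over the devices cannot be dropped: necessity is false if the cut-off test with an updated upper bound is always applied, and also for bisection without any device. In the former case, for the usual bisection implementation, the exact condition is $\liminf f_k\le f^*$.

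**Keywords:** Convergence, interval methods, global optimization, subinterval selection, RejectIndex

## 1. Introduction

Let $X\subset\mathbb R^n$ be a box, and consider the problem

$$\min_{x\in X}f(x). \tag{1}$$

As in (Csendes, 2001), we assume throughout that the minimum $f^*$ is attained at a stationary point $x^*$. The width $w(Y)$ of a box is the length of its longest edge.

*Definition 1.* An *inclusion function* assigns to each box $Y\subseteq X$ an interval $F(Y)=[\underline F(Y),\overline F(Y)]$ containing the range $f(Y)$. It is *isotone* if $Y\subseteq Z$ implies $F(Y)\subseteq F(Z)$. It is *zero convergent* if $w(Y_i)\to0$ implies $w(F(Y_i))\to0$.

Given real numbers $f_1,f_2,\dots$, the algorithm ranks boxes by the indicator

$$p(f_k,Y)=\frac{f_k-\underline F(Y)}{w(F(Y))}.$$

**Algorithm.** Start with $A_0=X$, an empty list, and $k=1$.

**Step 1** Subdivide $A_{k-1}$ into finitely many boxes and put them on the list.

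**Step 2** Apply the accelerating devices in use. Call the resulting list $L_k$.

**Step 3** Remove from the list a *leading box* $A_k\in L_k$ that maximizes $p(f_k,\cdot)$. Increase $k$ by one and return to Step 1.

We keep Csendes' conventions that the algorithm never stops and that $w(F(Y))>0$ for listed boxes. The devices are any of the following four (Hansen, 1992).

- The *cut-off test* deletes $Y$ if $\underline F(Y)$ exceeds a known upper bound $\tilde f$ of $f^*$.
- The *monotonicity test* acts if the enclosure of a partial derivative on $Y$ excludes zero.
- The *concavity test* acts if the enclosure of a diagonal Hessian entry on $Y$ is negative.
- The *interval Newton step* removes parts of $Y$ on which a linearization shows that the gradient has no zero.

When the second or third test acts on a box in the interior of $X$, it deletes that box. None of the devices discards a stationary global minimizer, so **each $L_k$ has a member $B_k$ containing $x^*$.**

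*Definition 2.* A run *converges* if every point to which a subsequence of $\{A_k\}$ shrinks is a global minimizer.

Bisection of a longest edge gives $w(A_k)\to0$, since it generates only finitely many boxes wider than any given positive number. Definition 2 then covers all accumulation points of the leading boxes.

The indicator with $f_k=f^*$ is the RejectIndex (Casado and García, 1998). Csendes (2001, Theorem 3) stated, for isotone and zero convergent $F$, that the algorithm with the above devices converges if and only if

$$f_k\to f^*,\quad\text{and}\quad f_k<f^*\ \text{ for at most finitely many } k. \tag{C}$$

Later papers justified the form of the indicator (Kreinovich and Csendes, 2001), gave a different convergence condition for the case of unknown $f^*$ (Csendes, 2004), and studied selection rules for constrained problems (Markót et al., 2006).

The original proof is the only one of this theorem known to us. Most of its work lies in the necessity part, which uses two constructions. The first builds a special inclusion function for sequences with a limit above $f^*$ and checks its properties one by one. Zero convergence is obtained there only along certain sequences of boxes. The second construction, for values below $f^*$, is given in outline.

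Section 2.1 replaces both by one example that covers every sequence violating (C), including oscillating and unbounded ones. The idea of steering the selection through the widths of the enclosures is Csendes', and our sufficiency argument is his sign comparison in direct form. The new ingredients are the reduction to two intervals and identity (3), which handles both kinds of violation at once.

Necessity requires an interpretation. It cannot refer to a single problem, since every run converges when $f$ is constant. We prove it as a condition for a guarantee that holds for all problems, whichever devices are in use. Section 2.2 shows that two other natural readings are false. One always applies all four devices with an updated $\tilde f$, as the original wording suggests. The other applies none, as the first original construction does.

## 2. Theoretical results

All inclusion functions below are zero convergent. Consequently, along any subsequence of leading boxes that shrinks to a point $x$,

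$$w(F(A_k))\to0\quad\text{and}\quad \underline F(A_k)\to f(x). \tag{2}$$

Indeed, let $Z_k$ be the smallest box containing $A_k$ and $x$. Comparison with the value of $f$ at any point of $A_k$ gives $|\underline F(A_k)-f(x)|\le w(F(A_k))+w(F(Z_k))\to0$.

### 2.1. The convergence theorem

**Theorem 1.** *Let a number $f^*$ and a sequence $\{f_k\}$ be given. Condition (C) is necessary and sufficient for all runs to converge, for all problems (1) with minimum $f^*$, all isotone and zero convergent inclusion functions, and all choices of devices. More precisely:*

1. *If (C) holds, every run converges, for any subdivision rule and with any or all of the four devices. Isotonicity is not needed.*
2. *If (C) fails, there is a continuously differentiable problem on $[0,1]$ with minimum $f^*$ on which the algorithm does not converge when it uses the exact range as $F$, bisection, and the monotonicity test as its only device.*

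*Proof.* 1. For large $k$ we have $f_k\ge f^*\ge\underline F(B_k)$. Hence $p(f_k,A_k)\ge p(f_k,B_k)\ge0$, that is, $\underline F(A_k)\le f_k$. If a subsequence shrinks to $x$, then (2) gives $f(x)\le\lim f_k=f^*$.

2\. Adding a constant to $f$, $F$ and all $f_k$ does not change the run, so let $f^*=0$. Condition (C) says that for each $h>0$ all but finitely many $f_k$ lie in $[0,h]$. Since it fails, there are $h>0$ and indices $k_j$, with $k_1\ge2$ and $k_{j+1}\ge k_j+2$, such that

$$t_j:=f_{k_j}\notin[0,h]\qquad(j=1,2,\dots).$$

The integers $m_j=k_j+1-j$ satisfy $2\le m_1<m_2<\cdots$.

*The list.* We shall choose $f\in C^1[0,1]$ with

$$f(0)=0,\qquad f(1)=h,\qquad f'(0)=f'(1)=0,\qquad f'>0\ \text{ on }(0,1).$$

Its only minimizer is the stationary point $0$. Enclose $f$ and $f'$ by their exact ranges. Then $F$ is isotone, zero convergent, and of positive width on nondegenerate intervals. The monotonicity test deletes exactly the intervals containing neither $0$ nor $1$. With $U_m=[0,2^{-m}]$ and $V_r=[1-2^{-r},1]$, the list is therefore

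$$L_k=\{U_{k+1-r_k},\,V_{r_k}\},$$

where $r_1=1$, and $r_k$ increases by one exactly when the right-hand interval is selected.

*The function.* Put $a_j=\varepsilon_j|t_j|$ and $b_j=\varepsilon_j|t_j-h|$. Choose the $\varepsilon_j>0$ successively so small that both sequences decrease strictly, $a_1+b_1<h$, $a_j\le4^{-m_j}$ and $b_j\le4^{-j}$. For the moment let $f$ be the broken line through the points

$$(2^{-m_j},\,a_j)\quad\text{and}\quad(1-2^{-j},\,h-b_j)\qquad(j=1,2,\dots),$$

with $f(0)=0$ and $f(1)=h$. Then $F(U_{m_j})=[0,a_j]$ and $F(V_j)=[h-b_j,h]$. Because $t_j$ and $t_j-h$ have the same sign,

$$p(t_j,V_j)=1+\frac{t_j-h}{b_j}=1+\frac{t_j}{a_j}=1+p(t_j,U_{m_j}). \tag{3}$$

All slopes are positive, and on either side of the middle segment the $j$-th slope is at most $2^{1-j}$. Round off the corners by tangent parabolic arcs in small disjoint neighbourhoods. On each arc the derivative lies between the two adjacent slopes. Thus $f'$ is continuous and positive on $(0,1)$ and tends to zero at both ends, so $f$ has the required properties. Each corner enters (3) for only one $j$, so sufficiently short arcs preserve all the strict inequalities $p(t_j,V_j)>p(t_j,U_{m_j})$.

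*The run.* We show by induction that $r_{k_j}\ge j$. This is clear for $j=1$. If $r_{k_j}>j$, the induction step is immediate. If $r_{k_j}=j$, then $L_{k_j}=\{U_{m_j},V_j\}$, so $V_j$ is selected and $r_{k_{j+1}}\ge j+1$.

Hence every $V_j$ becomes a leading box. These intervals shrink to $1$, and $f(1)=h>f^*$. □

*Remark 1.* Part 1 concerns one run at a time, so the $f_k$ may be computed during that run. In particular, it covers upper bounds $f_k$ that tend to $f^*$, as well as the constant choice $f_k=f^*$.

### 2.2. Algorithm variants with a fixed set of devices

The proof of Theorem 1 does not depend on this subsection, which explains why the theorem quantifies over the devices.

Suppose first that the cut-off test is applied in every iteration, with a nonincreasing bound $\tilde f_k\ge f^*$ that is updated by $\overline F(Y)$ for each new box $Y$. We call this the *updated cut-off test*. It ensures that

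$$\underline F(Y)\le\tilde f_k\le\overline F(Y)\qquad\text{for all }Y\in L_k. \tag{4}$$

Csendes (2001) remarks after his Theorem 1 that the cut-off test can yield convergence without $f_k\to f^*$. The next theorem gives the exact condition. Its second part uses the familiar device of hiding a narrow well from the algorithm; see, for example, (Törn and Žilinskas, 1989; Bull, 2011).

**Theorem 2.** *Let the algorithm use the updated cut-off test, together with any or all of the other three devices.*

1. *If $\liminf f_k\le f^*$, then every run with $w(A_k)\to0$ converges.*
2. *Suppose that boxes are bisected, that $\tilde f_k$ is obtained from the values $\overline F(Y)$ and possibly from midpoint values of $f$, and that Newton steps are centred at midpoints. If a prescribed sequence has $\liminf f_k>f^*$, then convergence fails on some smooth problem with minimum $f^*$ and an isotone, zero convergent inclusion function.*

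*Proof.* 1. Let $g=\lim\tilde f_k$. By (2) and (4) it is enough to show that $g=f^*$. Suppose that $g>f^*$. We have $w_k:=w(F(A_k))\to0$, while (4) gives

$$\underline F(A_k)\ge g-w_k\quad\text{and}\quad w(F(B_k))\ge g-f^*.$$

Since $\liminf f_k<g$, some $k$ satisfies both $\underline F(A_k)>\max\{f_k,f^*\}$ and $w_k<w(F(B_k))$. For this $k$,

$$p(f_k,A_k)=\frac{f_k-\underline F(A_k)}{w_k}<\frac{f_k-\underline F(A_k)}{w(F(B_k))}<p(f_k,B_k),$$

contrary to the selection rule.

2\. Let $f^*=0$, and choose $h>0$ and $K\ge1$ with $f_k>h$ for all $k\ge K$. Take a smooth $f:[0,1]\to[0,h]$ with minimum $0$ that equals $h$ outside $(0,2^{-K-1})$. The inclusion function

$$F(Y)=\Big[\min_Yf-h\,w(Y),\ \max_Yf\Big]$$

is isotone and zero convergent. We show by induction that the list always consists of one interval $U_m=[0,2^{-m}]$ with $1\le m\le K$ and of intervals that subdivide $[2^{-m},1]$.

The first bisection produces such a list. Every member $Y$ of such a list has $\overline F(Y)=h$, and at its midpoint $f=h$ and $f'=f''=0$. Thus $\tilde f_k=h$, both derivative enclosures contain zero, and the Newton linearization excludes no point. So no device acts.

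For $k<K$ we have $m\le k<K$, and the next bisection preserves the form of the list. For $k\ge K$ we have

$$p(f_k,Y)=1+\frac{f_k-h}{w(F(Y))},$$

so an interval with the narrowest enclosure is selected. This is never $U_m$, whose enclosure is wider than $h$, while the other enclosures have width at most $h$. This completes the induction.

From iteration $K$ on, the leading boxes therefore lie in $[2^{-K},1]$. Their widths tend to zero, so a subsequence shrinks to a point where $f=h>f^*$. □

In particular, with longest-edge bisection and all four devices, the sequence $f_k=f^*-1$ always gives convergence, although it violates (C). Switching all devices off does not make (C) necessary either.

**Assertion 1.** *With bisection, no accelerating devices, and $f_k=f^*-2^{-k}$, every run converges.*

*Proof.* Suppose that a subsequence shrinks to $x$ with $f(x)>f^*$. By (2), $p(f_k,A_k)\to-\infty$ along it. Hence, for infinitely many $k$, every $Y\in L_k$ has $p(f_k,Y)\le-2$, or equivalently

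$$\overline F(Y)-f_k\le\tfrac32\,\big(\underline F(Y)-f_k\big).$$

For these $k$, the positive function $f-f_k$ varies by a factor of at most $3/2$ on each listed box. The $k+1$ closed boxes of $L_k$ cover the connected set $X$. So $x^*$ and $x$ are joined by a chain of at most $k+1$ of them in which consecutive boxes intersect. It follows that

$$0<f(x)-f^*<f(x)-f_k\le(3/2)^{k+1}\,2^{-k}.$$

The right-hand side tends to zero, a contradiction. □

## 3. Summary and conclusions

For zero convergent inclusion functions and problems with a stationary global minimizer, condition (C) characterizes the prescribed sequences that guarantee convergence whichever accelerating devices are used. Sufficiency is one comparison with a box containing that minimizer. Necessity follows from a list of two intervals and identity (3), with the exact range as the inclusion function.

Sufficiency holds exactly as originally stated. Necessity does not hold for the particular variant that always applies the updated cut-off test, nor for bisection without devices. For the former variant, under the implementation assumptions of Theorem 2, the necessary and sufficient condition is $\liminf f_k\le f^*$.
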